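# Least Squares Identifies Regular ARX Systems at the Central Limit Rate, Wherever the Poles Lie

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze ordinary least squares for ARX systems observed along one open-loop trajectory of length $T$, with no stability assumption. We show that the error equals an explicit martingale up to a remainder of order $1/T$, or $(\log T)/T$ if some pole is explosive. This expansion needs four noise moments and no density. For sub-Gaussian noise it gives an operator norm bound whose leading term matches the central limit theorem with no logarithmic loss. For non-explosive systems the burn-in time does not depend on the system coefficients. For explosive systems it depends on them only through the logarithm of one regularity number, which is finite for every single-output system. This logarithmic dependence cannot be improved.

## Notation

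We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_M^2=v^\top Mv$. The constants $C,c>0$ depend only on the noise constant $K$ and may change from line to line. Numbered constants depend only on $K$ and are fixed.

A *filter* is a series $f(z)=\sum_{k\in\mathbb Z}f_kz^k$ with $f_k\in\mathbb R^{1\times m}$. It is *causal* if $f_k=0$ for $k<0$. We set $\langle f,g\rangle=\sum_kf_kg_k^\top$, $\|f\|_2^2=\langle f,f\rangle$ and $\|f\|_\infty=\operatorname{ess\,sup}_{|z|=1}\|f(z)\|$, and use the same norms for scalar polynomials. The truncation of $f$ to $1\le k\le\tau$ is $[f]_\tau$.

For the stacked noise $\xi=(\xi_0,\dots,\xi_T)$, define the matrix $\mathbf L_f$ by $(\mathbf L_f\xi)_t=\sum_{j=0}^Tf_{t-j}\xi_j$ for $1\le t\le T$. Then $\|\mathbf L_f\|\le\|f\|_\infty$ and $\|\mathbf L_f\|_F\le\sqrt T\|f\|_2$. If $f$ has at most $\ell$ nonzero coefficients, then $\|f\|_\infty\le\sqrt\ell\|f\|_2$.

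## 1 Introduction

Finite-sample analyses of least squares usually bound the empirical covariance and a self-normalized martingale separately. For ARX systems this gives Theorem 5.1 of Ziemann et al. (2023). In the notation below, it states that a non-explosive system with sub-Gaussian noise satisfies
$$
\|\widehat\theta_T-\theta^\star\|^2\lesssim\frac{1}{\mathsf{SNR}_\tau T}\Big(n\log\frac n\delta+\log\det(\Sigma_T\Sigma_\tau^{-1})\Big) \tag{1.1}
$$
with probability $1-\delta$, after a burn-in that depends on the conditioning of the system.

The log-determinant has order $\log T$ when a pole lies on the unit circle, and it would have order $T$ if a pole lay outside. Even for stable systems, bounds of this type can exceed the asymptotic error by a factor of the dimension (Zhou and Tu, 2026). Our main result, Theorem 5.1, removes these three losses together. It does so by identifying the error to first order, uniformly over the pole locations.

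### 1.1 Problem Formulation

Let $p\ge1$ and $q\ge0$. Consider the system
$$
Y_t=\sum_{i=1}^pA_i^\star Y_{t-i}+\sum_{j=1}^qB_j^\star U_{t-j}+\Sigma_W^{1/2}W_t=\theta^\star X_t+\Sigma_W^{1/2}W_t,\qquad t\ge0 .
$$
Here $Y_t\in\mathbb R^{d_Y}$, $U_t\in\mathbb R^{d_U}$ (with $d_U=0$ if $q=0$), $\Sigma_W\succ0$, and all signals vanish at negative times. The vector $X_t$ stacks $Y_{t-1},\dots,Y_{t-p},U_{t-1},\dots,U_{t-q}$. Put
$$
d=pd_Y,\qquad n=d+qd_U,\qquad m=d_Y+d_U .
$$

**Assumption 1.1.** For some $\sigma_u>0$, the vectors $\xi_t=(W_t,U_t/\sigma_u)\in\mathbb R^m$ are iid with mean zero and identity covariance. For some $K\ge1$, one of the following holds.

- (a) The entries of $\xi_t$ are independent and $K^2$-sub-Gaussian.
- (b) $\mathbf Ee^{\langle a,\xi_t\rangle}\le e^{K^2\|a\|^2/2}$ for all $a$.
- (c) $\mathbf E\langle a,\xi_t\rangle^4\le K^4\|a\|^4$ for all $a$.

Case (b) contains the noise and input model of (1.1).

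In companion form, $X_{t+1}=\mathcal AX_t+\mathcal B\xi_t$ and $X_0=0$. Hence
$$
\Sigma_t=\mathbf EX_tX_t^\top=\sum_{k=0}^{t-1}\mathcal A^k\mathcal B\mathcal B^\top(\mathcal A^\top)^k
$$
is nondecreasing. Fix an integer $\tau\ge\max\{p,q\}$. The map from $\xi_{0:\tau-1}$ to $(Y,U)_{0:\tau-1}$ is block triangular and invertible, so $\Sigma_\tau\succ0$. We may therefore define
$$
\Omega=\lim_{t\to\infty}\Sigma_t^{-1}\preceq\Sigma_\tau^{-1},\qquad \mathsf{SNR}_\tau=\frac{\lambda_{\min}(\Sigma_\tau)}{K^2\|\Sigma_W\|}.
$$
For a stable system, $\Omega$ is the inverse of the stationary covariance.

Let $\mathsf A(z)=I-\sum_iA_i^\star z^i$ and $\mathsf B(z)=\sum_jB_j^\star z^j$. The transfer function from $\xi$ to $Y$ is $H/\chi$, where
$$
\chi(z)=\det\mathsf A(z),\qquad H(z)=\operatorname{adj}\mathsf A(z)\,\big[\Sigma_W^{1/2}\ \ \sigma_u\mathsf B(z)\big].
$$
The nonzero poles of the system are the reciprocals of the zeros of $\chi$. The system is *explosive* if $\chi$ has a zero in the open unit disc.

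**Definition 1.1.** For a non-explosive system set $\kappa=1$. Otherwise set
$$
\kappa=\frac{\max_{|z|\le1}\|H(z)\|}{\min\{\|H(z)\|:\chi(z)=0,\ |z|<1\}} .
$$
The system is *regular* if $\kappa<\infty$.

We have $H(z)=0$ exactly when $\dim\ker\mathsf A(z)\ge2$. So regularity is the usual condition that explosive eigenvalues of $\mathcal A$ have geometric multiplicity one. Every single-output system is regular, with $\kappa^2\le1+\sigma_u^2(\sum_j\|B_j^\star\|)^2/\Sigma_W$ whatever the $A_i^\star$.

Fix $\delta\in(0,1)$ and define
$$
u=\begin{cases}n+\log(1/\delta)&\text{in case (a)},\\ m(n+\log(1/\delta))&\text{in case (b)},\\ mn^2/\delta&\text{in case (c)},\end{cases}
\qquad
D=\begin{cases}d^2u&\text{if non-explosive},\\ d^2(u+\log(\kappa T))&\text{if explosive}.\end{cases}
$$
In every case $u\ge n+\log(1/\delta)$. Throughout, we impose Assumption 1.1, regularity, and the burn-in condition
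$$
T\ge C_0\tau D, \tag{1.2}
$$
where $C_0$ is a sufficiently large constant, chosen after all the others.

### 1.2 Least Squares and the Plan of the Proof

Let $V=\sum_{t=1}^TX_tX_t^\top$ and $S=\sum_{t=1}^TW_tX_t^\top$. The estimator is $\widehat\theta_T=(\sum_{t=1}^TY_tX_t^\top)V^\dagger$. When $V\succ0$,
$$
\Sigma_W^{-1/2}(\widehat\theta_T-\theta^\star)=\frac{S\Omega}T-\frac1T\big[SV^{-1/2}\big]\big[V^{-1/2}(V\Omega-TI)\big]. \tag{1.3}
$$
We will bound both brackets, even though $V$ need not concentrate. Two facts make this possible. A scalar filter close to the identity reduces the covariates to a moving average plus a few explosive modes. Also, the process $\Omega X_t$ has a bounded transfer function for every system.

### 1.3 Overview

Section 2 collects three tools. Section 3 constructs the filter and bounds $V$ from below. Section 4 bounds the brackets in (1.3), and Section 5 states the identification guarantee. Earlier work is discussed in the notes that close Sections 3–5. The longer proofs are in the appendices.

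## 2 Preliminaries: Quadratic Forms, Small Balls and Flat Polynomials

The first tool is a uniform version of the Hanson–Wright inequality.

**Lemma 2.1.** Let $M(a,a')$ be a deterministic matrix-valued bilinear map on two Euclidean spaces of dimension at most $n$. Suppose $\|M(a,a')\|_F\le s_F$ and $\|M(a,a')\|\le s_{\rm op}$ for unit $a,a'$. With probability at least $1-\delta/20$, all unit $a,a'$ satisfy
$$
|\xi^\top M(a,a')\xi-\operatorname{tr}M(a,a')|\le C(\sqrt u\,s_F+u\,s_{\rm op}).
$$

The second tool shows that explosive modes are excited, even by discrete noise. Write $\xi(z)=\sum_{j=0}^T\xi_jz^j$.

**Lemma 2.2.** There are $c_0\in(0,1)$ and $C$ with the following property. Let $w\in\mathbb C^{1\times m}$ be a unit vector, $\gamma>0$ and $0<|z_0|\le e^{-\gamma}$. For every positive integer $N$ with $N(1+C/\gamma)\le T$,
$$
\mathbf P\big(|w\xi(z_0)|\le(c_0|z_0|)^N\big)\le e^{-c_0N}.
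$$

Both lemmas use standard arguments, given in Appendix A. The third tool is due to Halász (1983); see also Totik (2012).

**Lemma 2.3 (Halász).** For every $k\ge1$ there is a real polynomial $P$ of degree at most $k$ with $P(0)=1$, $P(1)=0$ and $|P(z)|\le e^{2/k}$ for $|z|\le1$.

The result is often stated for monic complex polynomials. Reversing the coefficients and taking their real parts gives this form.

## 3 The Lower Spectrum without Stability

For $v\in\mathbb R^n$, let $x^v=(v^\top X_t)_{t=1}^T$. Then $x^v=\mathbf L_{h^v}\xi$, where near $z=0$
$$
h^v(z)=\sum_{k\ge1}v^\top\mathcal A^{k-1}\mathcal B\,z^k=\frac{\alpha(z)H(z)}{\chi(z)}+\beta(z). \tag{3.1}
$$
The polynomial row vectors $\alpha$ and $\beta$ are read off from $v$ and have degrees at most $p$ and $q$. So $\chi h^v$ is a polynomial of degree at most $d+q$. Note that $\|x^v\|=\|v\|_V$ and $\|[h^v]_\tau\|_2=\|v\|_{\Sigma_\tau}$.

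### 3.1 Cancelling the Slow Poles

Set $\gamma=0$ for a non-explosive system, and $\gamma=C_1d\log(\kappa T/\delta)/T$ otherwise. List the zeros $z_i$ of $\chi$ with multiplicity. Call $z_i$ *fast* if $|z_i|<e^{-\gamma}$ and *slow* otherwise. A non-explosive system has no fast zeros.

Let $P$ be given by Lemma 2.3 with $k_0=\lfloor c_1T/(du)\rfloor$. The constants $C_1$ and $c_1$ are fixed in Appendix B. Define
$$
\phi(z)=\prod_{|z_i|\ge1}P(z/z_i)\prod_{e^{-\gamma}\le|z_i|<1}P(\bar z_iz)\frac{1-z/z_i}{1-\bar z_iz}.
$$
Each factor is a polynomial of degree at most $k_0$ that equals $1$ at $0$ and vanishes at $z_i$. Conjugate zeros give conjugate factors, so $\phi$ is real. On the unit circle the displayed fraction has modulus $1/|z_i|\le e^\gamma$. Thus $\|\phi\|_\infty\le e^{2d/k_0+d\gamma}\le e^{CD/T}$.

Put $\eta=\|1-\phi\|_2$ and $\ell=dk_0+d+q$. Since $\eta^2=\|\phi\|_2^2-1$, condition (1.2) gives
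$$
\|\phi\|_\infty\le2,\qquad \eta^2\le CD/T,\qquad \sqrt\tau\,\eta\le\tfrac12,\qquad \ell\le2c_1T/u. \tag{3.2}
$$
Let $\Phi$ be the $T\times T$ lower triangular Toeplitz matrix of $\phi$. Then $\|\Phi\|\le2$ and $\|I-\Phi\|_F\le\sqrt T\eta$.

### 3.2 Controlling the Fast Poles

The rational function $F^v=\phi h^v$ has finite poles only at fast zeros. We regard it as a filter through its Laurent expansion **on the unit circle**. Its numerator has degree at most $\ell$, so $F_k^v=0$ for $k>\ell$. Let $F_+^v$ be the part with $k\ge1$, and $F_-^v$ the part with $k\le0$.

For $k\in\mathbb Z$ define
$$
E_k^v=-\sum\operatorname{Res}\big[F^v(z)z^{-k-1}\big],\qquad \varepsilon_v=\sum_{k\le\tau}\|E_k^v\| .
$$
Sums of residues always run over the distinct fast zeros. By the residue theorem, $F_k^v+E_k^v$ is the $k$th Taylor coefficient of $\phi h^v$ at $0$. That coefficient vanishes for $k\le0$, so $\|F_-^v\|_2\le\varepsilon_v$. It also follows that
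$$
\Phi x^v=\mathbf L_{F_+^v}\xi+\mathbf L_{F_-^v}\xi+y^v,\qquad y_t^v=-\sum\operatorname{Res}\big[F^v(z)\xi(z)z^{-t-1}\big]. \tag{3.3}
$$
The vector $y^v$ is a combination of the sequences $t^jz_i^{-t}$, with $z_i$ fast and $j$ less than its multiplicity. It therefore lies in a deterministic subspace of $\mathbb R^T$ of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of this subspace.

The next lemma is the only place where regularity is used.

**Lemma 3.1.** With probability at least $1-\delta/10$, we have $\|\xi\|\le T$, and $\varepsilon_v\le T^{-5}\|y^v\|$ for all $v$.

It reduces the problem to the moving averages $\mathbf L_{F_+^v}\xi$, whose norms concentrate.

**Theorem 3.1.** With probability at least $1-3\delta/20$, we have $\|\xi\|\le T$,
$$
V\succeq T\Sigma_\tau/144,
$$
and, for all $v$,
$$
\varepsilon_v\le\frac{\|x^v\|}{T^3},\qquad \|F_+^v\|_2\le\frac{5\|x^v\|}{\sqrt T},\qquad \|[F_+^v-h^v]_\tau\|_2\le\frac{C\sqrt{\tau D}\,\|x^v\|}T. \tag{3.4}
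$$

Both results are proved in Appendix B.

### 3.3 Notes

Theorem 5.2 of Ziemann et al. (2023) gives a lower bound of the same form for non-explosive systems. Its burn-in involves $\log(\|\Sigma_T\|/\lambda_{\min}(\Sigma_\tau))$.

Cancelling poles by a polynomial in the lag operator is an old idea. Lai and Wei (1983) use it to separate explosive modes, and Simchowitz et al. (2019) build an estimator on prefiltering. Laurent expansions of unstable systems appear in Al-Tawaha et al. (2026), in closed loop. Here the filter is used only in the proof, and Lemma 2.3 keeps it close to the identity however the poles cluster.

## 4 Self-Normalized Bounds without a Log-Determinant

**Theorem 4.1.** With probability at least $1-7\delta/20$, the event of Theorem 3.1 holds and
$$
\|SV^{-1/2}\|\le C\sqrt D,\qquad \big\|V^{-1/2}(V\Omega-TI)\Sigma_\tau^{1/2}\big\|\le C\sqrt{\tau D}.
$$

### 4.1 Correlation with a Bounded Filter

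Both bounds follow from one estimate, proved in Appendix C.

**Proposition 4.1.** Let $a\mapsto g^a$ be a deterministic linear map from a Euclidean space of dimension at most $n$ to causal filters. Suppose $\|g^a\|_\infty\le\|a\|$ and $\sum_kk\|g_k^a\|^2\le n\|a\|^2$. On the event of Theorem 3.1, outside a further event of probability at most $\delta/10$,
$$
\big|\langle x^v,\mathbf L_{g^a}\xi\rangle-T\langle F_+^v,g^a\rangle\big|\le C\sqrt D\,\|x^v\|\|a\|\qquad\text{for all }v,a .
$$

### 4.2 The Process $\Omega X_t$

The following deterministic lemma is also proved in Appendix C.

**Lemma 4.1.** Let $b\in\mathbb R^n$, $g=h^{\Omega b}$ and $|b|=\|b\|_{\Sigma_\tau^{-1}}$. Then
$$
\|g\|_2^2=b^\top\Omega b,\qquad \|g\|_\infty\le3\sqrt\tau\,|b|,\qquad \sum_kk\|g_k\|^2\le n\|g\|_\infty^2. \tag{4.1}
$$
Moreover, for all $v$,
$$
|\langle F_+^v,g\rangle-v^\top b|\le\big(\|[F_+^v-h^v]_\tau\|_2+3\sqrt\tau\,\eta\|F^v\|_2\big)|b|. \tag{4.2}
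$$

*Proof of Theorem 4.1.* First apply Proposition 4.1 to the constant filters $g^a=(a^\top,0)$ with $a\in\mathbb R^{d_Y}$. Here $\langle F_+^v,g^a\rangle=0$, so $|a^\top Sv|\le C\sqrt D\|v\|_V\|a\|$. This is the first bound.

Next apply it to $b\mapsto h^{\Omega b}$ with the Euclidean norm $3\sqrt\tau|b|$, as (4.1) permits. By (3.2) and (3.4), the right side of (4.2) is at most $C\sqrt{\tau D}\|x^v\||b|/T$. Hence
$$
|v^\top V\Omega b-Tv^\top b|\le C\sqrt{\tau D}\,\|v\|_V|b|,
$$
which is the second bound. ∎

### 4.3 Notes

The method of mixtures, reviewed in Section 4 of Ziemann et al. (2023), applies to arbitrary predictable covariates and costs a log-determinant. Theorem 4.1 uses time invariance instead. For stable systems, the bound on $\|g\|_\infty$ is related to the classical all-pass relation between forward and backward realizations (Lindquist and Picci, 2015).

## 5 System Identification

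For $M\succeq0$, define
$$
\Lambda_\delta(M)=\operatorname{tr}(\Sigma_W)\|M\|+\|\Sigma_W\|\operatorname{tr}M+2\|\Sigma_W\|\|M\|\log(2/\delta).
$$

**Theorem 5.1 (ARX expansion and error bound).** Let the system be regular, impose Assumption 1.1, and let $\tau\ge\max\{p,q\}$ and $T\ge C_0\tau D$. With probability at least $1-\delta$, the following hold.

1. In each of the cases (a), (b) and (c),
$$
\Big\|\Big(\Sigma_W^{-1/2}(\widehat\theta_T-\theta^\star)-\frac1T\sum_{t=1}^TW_tX_t^\top\Omega\Big)\Sigma_\tau^{1/2}\Big\|\le\frac{C\sqrt\tau\,D}T. \tag{5.1}
$$
2. In cases (a) and (b),
$$
\|\widehat\theta_T-\theta^\star\|^2\le\frac{16K^2\Lambda_\delta(\Omega)}T+\frac{C\tau D^2}{\mathsf{SNR}_\tau T^2}. \tag{5.2}
$$
3. In cases (a) and (b), if also $T\ge C\tau D^2/(n+\log(1/\delta))$, then
$$
\|\widehat\theta_T-\theta^\star\|^2\le65\,\frac{n+\log(1/\delta)}{\mathsf{SNR}_\tau T}. \tag{5.3}
$$

Because the remainder is uniform, the expansion also gives a central limit theorem in which poles may approach or cross the unit circle at any speed.

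**Corollary 5.1.** Fix $p,q,d_Y,d_U,K$ and $\tau$. Let the system and the noise law vary with $T$, subject to Assumption 1.1(c) and $\log\kappa=o(\sqrt T)$. Put $\widetilde\Omega=\Sigma_\tau^{1/2}\Omega\Sigma_\tau^{1/2}$, and let $G\in\mathbb R^{d_Y\times n}$ have iid standard normal entries. Then the bounded-Lipschitz distance between the laws of
$$
\sqrt T\,\Sigma_W^{-1/2}(\widehat\theta_T-\theta^\star)\Sigma_\tau^{1/2}\qquad\text{and}\qquad G\widetilde\Omega^{1/2}
$$
tends to zero.

**Sharpness of the rate.** For a fixed system, $\sqrt T(\widehat\theta_T-\theta^\star)$ converges in law to $\Sigma_W^{1/2}G\Omega^{1/2}$. By Chevet's inequality, the mean squared norm of this limit is comparable to the first two terms of $\Lambda_\delta(\Omega)$; see Zhou and Tu (2026). The third term is the Gaussian tail of its most variable scalar projection of rank one. So the leading term of (5.2) has the right order for each system, up to the factor $K^2$. The order $1/T$ in (5.1) is attained by the scalar random walk, for which $\Omega=0$ and $T(\widehat\theta_T-1)$ has a nondegenerate limit (Chan and Wei, 1988).

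**Burn-in time.** For a non-explosive system in case (a), (5.2) holds once $T\ge C\tau d^2(n+\log(1/\delta))$, and (5.3) holds with $d^4$ in place of $d^2$. Neither condition involves a spectral gap, a Jordan basis or a condition number. We do not claim that these powers of $d$ are optimal. For a well-conditioned system with large $d$, (1.1) can apply earlier and be the better bound on short trajectories.

**Dependence on regularity.** The term $\log\kappa$ in $D$ cannot be replaced by $o(\log\kappa)$. Consider $Y_t=\operatorname{diag}(2,2+\epsilon)Y_{t-1}+W_t$ with standard Gaussian noise and $0\le\epsilon\le1$, so that $\kappa\asymp1/\epsilon$. At $\epsilon=0$, least squares is inconsistent (Nielsen, 2008; Phillips and Magdalinos, 2013).

Drive the systems with parameters $\epsilon$ and $0$ by the same noise. Almost surely, their trajectories have norm $O(4^T)$ and differ by $O(\epsilon4^T)$. For both, $\lambda_{\min}(V)\ge\lambda_{\min}(X_1X_1^\top+X_2X_2^\top)$ stays bounded away from zero as $\epsilon\to0$. The two estimates therefore differ by $O(\epsilon256^T)$. With $\epsilon=e^{-6T}$, the error does not tend to zero, while $\log\kappa=6T+O(1)$. An $o(\log\kappa)$ dependence would give $D=o(T)$, and (5.2) with $\tau=1$ would then imply consistency.

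**Proof outline.** Inequality (5.1) is (1.3) combined with Theorem 4.1. For (5.2), Lemma 4.1 shows that the quadratic variation of the leading martingale concentrates, and a variational argument then bounds its operator norm. The details are in Appendix D.

### 5.1 Notes

Bounds of the form (1.1) go back to Simchowitz et al. (2018). Jedra and Proutiere (2020) removed the logarithms for strictly stable first-order systems, with a burn-in that involves $\sum_t\|A^t\|$.

The closest work on the rate is Zhou and Tu (2026). They proposed the central limit benchmark and split the error into a martingale and a higher-order term, as (1.3) does. Their single-trajectory results require strict stability and lose polylogarithmic factors of the dimension in operator norm. Their bounds hold in expectation, which we do not address.

The closest work on explosive systems is Sarkar and Rakhlin (2019), following Faradonbeh et al. (2018). For regular systems with mixed spectrum they obtain the rate $\operatorname{poly}(\log T,\log(1/\delta))/\sqrt T$. They assume a bounded noise density, and their constants depend on the Jordan form. When all poles are explosive they obtain exponential rates, which (5.1) does not capture.

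## References

- A. Al-Tawaha, M. Jin, K. F. Aljanaideh (2026). Finite-time Markov-parameter identification of LTI systems using non-causal FIR models. arXiv:2605.24393.
- O. Catoni, I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
- N. H. Chan, C. Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *Ann. Statist.* 16.
- M. K. S. Faradonbeh, A. Tewari, G. Michailidis (2018). Finite time identification in unstable linear systems. *Automatica* 96.
- G. Halász (1983). On the first and second main theorem in Turán's theory of power sums. In *Studies in Pure Mathematics*. Birkhäuser.
- P. Hall, C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Y. Jedra, A. Proutiere (2020). Finite-time identification of stable linear systems: optimality of the least-squares estimator. arXiv:2003.07937.
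- T. L. Lai, C. Z. Wei (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. *J. Multivariate Anal.* 13.
- A. Lindquist, G. Picci (2015). *Linear Stochastic Systems*. Springer.
- B. Nielsen (2008). Singular vector autoregressions with deterministic terms. Working paper, Nuffield College, Oxford.
- P. C. B. Phillips, T. Magdalinos (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory* 29.
- M. Rudelson, R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- T. Sarkar, A. Rakhlin (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*.
- M. Simchowitz, R. Boczar, B. Recht (2019). Learning linear dynamical systems with semi-parametric least squares. *COLT*.
- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht (2018). Learning without mixing. *COLT*.
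- V. Totik (2012). Polynomials with zeros and small norm on curves. *Proc. Amer. Math. Soc.* 140.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Y. Zhou, S. Tu (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
- I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, G. J. Pappas (2023). A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873.

## Appendix A. Proofs of the Preliminaries

**Proof of Lemma 2.1.** Let $Q=\xi^\top M\xi-\operatorname{tr}M$, and let $M_{st}$ be the $m\times m$ blocks of $M$. By the singular value decomposition, the $L^2$ norm of $\xi_t^\top M_{tt}\xi_t$ is at most $C$ times the nuclear norm of $M_{tt}$. It is therefore at most $C\min\{\sqrt m\|M_{tt}\|_F,\ m\|M\|\}$. In case (b) the same bound holds for the sub-exponential norm.

In case (c), the off-diagonal blocks have total variance at most $2\|M\|_F^2$, so $\mathbf EQ^2\le Cm\|M\|_F^2$. Sum this over all pairs of orthonormal basis vectors and apply Markov's inequality. This bounds the Frobenius norm of the bilinear form $Q(a,a')$ by $C\sqrt u\,s_F$.

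In cases (a) and (b), the norm of this form is at most twice its maximum over two $1/4$-nets, which give at most $81^n$ pairs. So it suffices to show, for fixed $M$ and $w\ge1$, that
$$
|Q|\le C\big(\sqrt{m'w}\,\|M\|_F+m'w\|M\|\big)
$$
with probability $1-4e^{-w}$, where $m'=1$ in case (a) and $m'=m$ in case (b). Case (a) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

In case (b), Bernstein's inequality handles the diagonal blocks. The remaining sum equals $4\mathbf E_I\sum_{s\in I,\,t\notin I}\xi_s^\top M_{st}\xi_t$, where $I$ is a uniformly random set of times. For fixed $I$, this is a bilinear form in two independent sub-Gaussian vectors. Its moment generating function is at most $\exp(C\lambda^2\|M\|_F^2)$ for $|\lambda|\le c/\|M\|$ (Vershynin, 2018, Lemmas 6.2.2 and 6.2.3). Jensen's inequality in $I$ and a Chernoff bound finish the proof. ∎

**Proof of Lemma 2.2.** Let $\xi'$ be an independent copy of $\xi$, and put $\Delta_j=w(\xi_j-\xi_j')$. Then $\mathbf E|\Delta_j|^2=2$ and $\mathbf E|\Delta_j|^4\le C$. The Paley–Zygmund and Markov inequalities give $R\ge1$ and $p_0>0$, depending only on $K$, with $\mathbf P(1\le|\Delta_j|\le R)\ge p_0$.

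Let $j_0$ be the least positive integer with $\vartheta:=|z_0|^{j_0}\le1/(4R)$. Then $\vartheta\ge|z_0|/(4R)$ and $j_0\le1+\log(4R)/\gamma$. Taking $C=\log(4R)$ ensures $Nj_0\le T$. Call $i\in\{1,\dots,N\}$ *good* if $1\le|\Delta_{ij_0}|\le R$.

By symmetry, we may multiply the $\Delta_j$ by independent random signs. Condition on everything except the signs at the good indices. Two sign patterns that first differ at $i$ give values of $\sum_jz_0^j\Delta_j$ at distance at least
$$
2\vartheta^i\Big(1-\frac{R\vartheta}{1-\vartheta}\Big)\ge\tfrac43\vartheta^N .
$$
So at most one pattern gives a value of modulus at most $\vartheta^N/2$. Hence
$$
\mathbf P\big(|w\xi(z_0)|\le\vartheta^N/4\big)^2\le\mathbf P\Big(\Big|\sum_jz_0^j\Delta_j\Big|\le\vartheta^N/2\Big)\le\mathbf E\,2^{-\#\text{good}}\le(1-p_0/2)^N .
$$
Take $c_0=\min\{1/(16R),\,p_0/4\}$. ∎

## Appendix B. Proofs for the Lower Spectrum

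### B.1 Proof of Lemma 3.1

Apply Lemma 2.1 with $M=I$. Since $m\le u\le T/C_0$, it gives $\|\xi\|\le T$ with probability $1-\delta/20$. If there are no fast zeros, then $\varepsilon_v=0$ and we are done. Assume there are some. Below, $z_i$ ranges over the fast zeros, and no constant $C$ depends on $C_1$.

**Step 1: a scalar polynomial that is not small at the fast zeros.** Let $\bar H=H/\max_{|z|\le1}\|H(z)\|$. A uniformly random unit vector $b\in\mathbb C^{d_Y}$ satisfies $\mathbf P(|b^*w|<1/d)\le(d_Y-1)/d^2$ for each unit $w$. Apply this to the top left singular vectors of the at most $d$ matrices $\bar H(z_i)$. A union bound yields a deterministic $b$ such that $\rho(z)=b^*\bar H(z)$ satisfies
$$
\|\rho(z)\|\le1\quad(|z|\le1),\qquad \|\rho(z_i)\|\ge1/(\kappa d).
$$

Put $\zeta(z)=\rho(z)\xi(z)$ and $N=\lceil c_0^{-1}\log(20d/\delta)\rceil\le C\log(T/\delta)$. For $C_1$ and then $C_0$ large, we have
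$$
N(1+C/\gamma)\le T,\qquad N(d+1)\le T/4,\qquad \tau\le T/4,\qquad \gamma\ge1/T .
$$
By Lemma 2.2, with probability $1-\delta/20$,
$$
|\zeta(z_i)|\ge(c_0|z_i|)^N/(\kappa d)\qquad\text{for all }i. \tag{B.1}
$$
The polynomial $\zeta$ has degree at most $2T$ and modulus at most $2T^{3/2}$ on the unit disc. Bernstein's inequality for polynomials gives $|\zeta'|\le T^3$ there. The rest of the proof is deterministic.

**Step 2: a contour.** Let $r(x)=(c_0x)^N/(\kappa T^5)$, and let $\mathcal D$ be the union of the open discs with centers $z_i$ and radii $r(|z_i|)$. Since $r(x)\le xT^{-5}$ for $x\le1$, each point $z$ of the $i$th closed disc satisfies $0<|z|\le\min\{2|z_i|,e^{-\gamma/2}\}$. By (B.1) and the derivative bound, it also satisfies
$$
|\zeta(z)|\ge(T^5/d-T^3)\,r(|z_i|)\ge r(|z|/2). \tag{B.2}
$$
Furthermore,
$$
|z-z_j|\ge r(|z|/2)\qquad\text{for all }z\in\partial\mathcal D\text{ and all }j. \tag{B.3}
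$$
If $|z_j|\ge|z|/2$, this holds because $z$ lies outside the $j$th open disc. Otherwise $|z-z_j|\ge|z|/2$.

**Step 3: expressing $E_k^v$ through $y^v$.** Fix $v$, an integer $k\le\tau$ and a unit vector $a\in\mathbb R^m$. By Jacobi's identity, every $2\times2$ minor of $\operatorname{adj}\mathsf A$ is divisible by $\chi$. By the Cauchy–Binet formula, so is
$$
(\alpha Ha)\,(b^*H\xi(z))-(\alpha H\xi(z))\,(b^*Ha).
$$
When $d_Y=1$, this expression is zero. It follows from (3.1) that $(F^va)\zeta-(F^v\xi(z))(\rho a)$ is a polynomial.

Let $\psi(z)=z^{T-k}\rho(z)a/\zeta(z)$, which is holomorphic near $\overline{\mathcal D}$. Let $J(z)=\sum_{j=0}^{d-1}J_jz^j$ be its Hermite interpolant at the fast zeros, counted with multiplicity. Both functions
$$
F^v(z)a\,z^{-k-1}-F^v(z)\xi(z)z^{-T-1}\psi(z),\qquad F^v(z)\xi(z)z^{-T-1}\big(\psi(z)-J(z)\big)
$$
are then holomorphic in $\mathcal D$. Taking residues and using (3.3) gives
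$$
E_k^va=\sum_jJ_j\,y_{T-j}^v . \tag{B.4}
$$

**Step 4: bounding the interpolant.** The divided differences of $\psi$ are
$$
\psi[z_1,\dots,z_j]=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}\frac{\psi(z)\,dz}{(z-z_1)\cdots(z-z_j)}.
$$
The contour has length at most $2\pi d$. By (B.2) and (B.3), each divided difference has modulus at most
$$
d\sup_{z\in\partial\mathcal D}|z|^{T-k-N(d+1)}\big((2/c_0)^N\kappa T^5\big)^{d+1}\le\exp\Big(Cd\log\frac{\kappa T}\delta-\frac{\gamma T}4-\frac{\gamma(\tau-k)}2\Big).
$$
Here we used $T-k-N(d+1)\ge T/2+\tau-k$. By Newton's interpolation formula and $|z_i|\le1$, the sum $\sum_j|J_j|$ is at most $2^d$ times this bound.

Insert this in (B.4), maximize over $a$, and sum over $k\le\tau$. Since $\sum_{j\ge0}e^{-\gamma j/2}\le3T$,
$$
\varepsilon_v\le3T\,2^d\exp\Big(\big(C-C_1/4\big)\,d\log\frac{\kappa T}\delta\Big)\|y^v\|\le T^{-5}\|y^v\|
$$
once $C_1$ is large enough. ∎

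### B.2 Proof of Theorem 3.1

The filters $F_+^v$ form a deterministic space of dimension at most $n$, which we equip with $\|\cdot\|_2$. For unit $f,f'$ in this space, $M=\mathbf L_f^\top\Pi\mathbf L_{f'}$ satisfies $\|M\|\le\ell$ and $\|M\|_F\le\sqrt{\ell T}$. Also,
$$
\|\Pi\mathbf L_f\|_F^2\ge\sum_{k=1}^\ell(T+1-k)\|f_k\|^2-d\ell\ge T-(d+1)\ell .
$$
By Lemma 2.1 and (3.2), with probability $1-\delta/20$, every such $f$ satisfies
$$
\|\Pi\mathbf L_f\xi\|^2\ge T-(d+1)\ell-C(\sqrt{u\ell T}+u\ell)\ge T(1-C\sqrt{c_1}).
$$
Here $C$ does not depend on $c_1$. Fix $c_1\le1/2$ so that the right side is at least $T/4$.

Work on this event and on that of Lemma 3.1, and drop the index $v$. Every filter satisfies $\|\mathbf L_f\xi\|\le T^{3/2}\|f\|_2$. Applying $\Pi$ to (3.3) gives
$$
\tfrac12\sqrt T\|F_+\|_2\le2\|x\|+T^{3/2}\varepsilon . \tag{B.5}
$$
Using (3.3) once more,
$$
T^5\varepsilon\le\|y\|\le2\|x\|+T^{3/2}(\|F_+\|_2+\varepsilon)\le6T\|x\|+3T^{5/2}\varepsilon .
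$$
For $T\ge12$ this yields $\varepsilon\le T^{-3}\|x\|$. Then (B.5) yields $\|F_+\|_2\le5\|x\|/\sqrt T$.

By Young's inequality, the Taylor coefficients of $(\phi-1)h$ with indices $1,\dots,\tau$ have total $\ell^2$ norm at most $\sum_{j=1}^{\tau}|\phi_j|\,\|[h]_\tau\|_2\le\sqrt\tau\eta\|v\|_{\Sigma_\tau}$. The Taylor coefficients of $\phi h$ are $F_k+E_k$, so
$$
\|[F_+-h]_\tau\|_2\le\sqrt\tau\,\eta\|v\|_{\Sigma_\tau}+\varepsilon . \tag{B.6}
$$
Since $\sqrt\tau\eta\le1/2$, it follows that
$$
\|v\|_{\Sigma_\tau}\le2(\|F_+\|_2+\varepsilon)\le12\|x\|/\sqrt T .
$$
This is the lower bound on $V$. Substituting it in (B.6) and using (3.2) gives the last claim in (3.4). ∎

## Appendix C. Proofs of the Self-Normalized Bounds

### C.1 Proof of Proposition 4.1

Let $\|a\|=1$ and $g=g^a$. Put
$$
R=I-\Phi^\top\Pi=(I-\Phi)^\top+\Phi^\top(I-\Pi).
$$
Then $\|R\|\le3$ and $\|R\|_F\le\sqrt T\eta+2\sqrt d\le C\sqrt D$. By (3.3),
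$$
\langle x^v,\mathbf L_g\xi\rangle=\langle x^v,R\mathbf L_g\xi\rangle+\langle\Pi\mathbf L_{F_+^v}\xi,\mathbf L_g\xi\rangle+\langle\Pi\mathbf L_{F_-^v}\xi,\mathbf L_g\xi\rangle .
$$

*First term.* Apply Lemma 2.1 to $M=\mathbf L_{g^a}^\top R^\top R\mathbf L_{g^{a'}}$. Uniformly in $a$,
$$
\|R\mathbf L_g\xi\|^2\le C(D+\sqrt{uD}+u)\le CD .
$$
So this term is at most $C\sqrt D\|x^v\|$ in modulus.

*Second term.* For a unit filter $f$ in the space of the $F_+^v$, let $M=\mathbf L_f^\top\Pi\mathbf L_g$. Then $\|M\|_F\le\sqrt T$ and $\|M\|\le\sqrt\ell$. We have $\operatorname{tr}(\mathbf L_f^\top\mathbf L_g)=\sum_{k=1}^\ell(T+1-k)f_kg_k^\top$, and $I-\Pi$ has rank at most $d$. Therefore
$$
|\operatorname{tr}M-T\langle f,g\rangle|\le\sum_{k=1}^\ell k\|f_k\|\|g_k\|+d\sqrt\ell\le\sqrt{n\ell}+d\sqrt\ell .
$$
Since $\ell\le T/u$ and $d\le n\le u$, Lemma 2.1 gives $|\xi^\top M\xi-T\langle f,g\rangle|\le C\sqrt{Tu}$, uniformly in $f$ and $a$. By (3.4), the second term is within $C\sqrt u\|x^v\|$ of $T\langle F_+^v,g\rangle$.

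*Third term.* Its modulus is at most $T^{3/2}\varepsilon_v\|\xi\|\le\|x^v\|$.

The two uses of Lemma 2.1 have total failure probability at most $\delta/10$. ∎

### C.2 Proof of Lemma 4.1

**Step 1: $g$ as a projection.** For a polynomial filter $f=\sum_{k\ge1}f_kz^k$, put $\mathcal Cf=\sum_k\mathcal A^{k-1}\mathcal Bf_k^\top$. Then $\langle h^v,f\rangle=v^\top\mathcal Cf$. The kernel $\mathcal K$ of $\mathcal C$ is invariant under multiplication by $z$.

For $t\ge\tau$, let $f^{(t)}=[h^{\Sigma_t^{-1}b}]_t$. Then $\mathcal Cf^{(t)}=b$ and $\|f^{(t)}\|_2^2=b^\top\Sigma_t^{-1}b$. Moreover, $f^{(t)}$ is orthogonal to the space $\mathcal K_t$ of elements of $\mathcal K$ of degree at most $t$.

Put $\mu=f^{(\tau)}$, so that $\|\mu\|_2=|b|$. Then $\mu-f^{(t)}$ is the orthogonal projection of $\mu$ onto $\mathcal K_t$. It converges in $\ell^2$ to the projection $\nu$ of $\mu$ onto the closure $\overline{\mathcal K}$. On the other hand, $f^{(t)}\to g$ coefficientwise. Hence $g=\mu-\nu$ and $\|g\|_2^2=b^\top\Omega b$.

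**Step 2: proof of (4.1).** For $j\ge\tau$, the filter $z^j\nu$ lies in $\overline{\mathcal K}$ and its support is disjoint from that of $\mu$. So $\langle\nu,z^j\nu\rangle=\langle\mu,z^j\nu\rangle=0$. Thus $\|\nu(z)\|^2$ has at most $2\tau-1$ nonzero Fourier coefficients, each of modulus at most $\|\nu\|_2^2\le|b|^2$. This gives $\|\nu\|_\infty\le\sqrt{2\tau}|b|$. Since $\|\mu\|_\infty\le\sqrt\tau|b|$, we get $\|g\|_\infty\le3\sqrt\tau|b|$.

The Hankel matrix of $g$ has entries $g_{i+j-1}=(b^\top\Omega\mathcal A^{i-1})(\mathcal A^{j-1}\mathcal B)$. Each finite section has rank at most $n$ and norm at most $\|g\|_\infty$. Its squared Frobenius norm is therefore at most $n\|g\|_\infty^2$. These squared norms increase to $\sum_kk\|g_k\|^2$.

**Step 3: proof of (4.2).** Let $f\in\mathcal K$ and $\Psi(z)=h^v(z)f(1/z)^\top$. In the expansion of $\Psi$ at $0$, the coefficient of $z^j$ for $j\ge0$ is $v^\top\mathcal A^j\mathcal Cf=0$. So the rational function $\Psi$ is a polynomial in $1/z$ without constant term.

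Write $\int$ for the mean over the unit circle. Then $\int\bar\phi\Psi=0$, while $\langle F^v,f\rangle=\int\phi\Psi$. Also $|\operatorname{Im}\phi|=|\operatorname{Im}(\bar\phi(1-\phi))|\le|\phi||1-\phi|$. Hence
$$
|\langle F^v,f\rangle|=\Big|\int(\phi-\bar\phi)\Psi\Big|\le2\int|1-\phi|\,|\phi\Psi|\le2\int|1-\phi|\,\|F^v\|\,\|f\| .
$$
The functions $\phi$ and $F^v$ are bounded on the circle. So the inequality between the outer terms extends to $\overline{\mathcal K}$, and in particular to $f=\nu$. As $\nu$ is supported on $k\ge1$,
$$
|\langle F_+^v,\nu\rangle|\le2\eta\|F^v\|_2\|\nu\|_\infty\le3\sqrt\tau\,\eta\|F^v\|_2|b| .
$$
Finally, $\langle F_+^v,\mu\rangle-v^\top b=\langle[F_+^v-h^v]_\tau,\mu\rangle$. The Cauchy–Schwarz inequality and $g=\mu-\nu$ now give (4.2). ∎

## Appendix D. Proofs for System Identification

### D.1 Proof of Theorem 5.1

Multiply (1.3) on the right by $\Sigma_\tau^{1/2}$ and apply Theorem 4.1. This proves (5.1). From now on assume case (a) or (b).

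**Quadratic variation.** Let $Z_t=\Omega X_t$ and $\Omega'=\Omega+(C_2\tau u/T)\Sigma_\tau^{-1}$. If $\|b\|_{\Omega'}=1$, then (4.1) shows that $g=h^{\Omega b}$ satisfies $\|g\|_2\le1$ and $\|g\|_\infty^2\le9T/(C_2u)$. Apply Lemma 2.1 to $\mathbf L_g^\top\mathbf L_{g'}$ with this Euclidean norm on $b$. With probability $1-\delta/20$, all such $b$ satisfy
$$
\sum_t(b^\top Z_t)^2\le T+CT\big(C_2^{-1/2}+C_2^{-1}\big).
$$
For $C_2$ large, this gives $\sum_tZ_tZ_t^\top\preceq2T\Omega'$.

Define the predictable sequence $\bar Z_t=Z_t\mathbf 1\{\sum_{s\le t}Z_sZ_s^\top\preceq2T\Omega'\}$, and put $\bar S=\sum_t\Sigma_W^{1/2}W_t\bar Z_t^\top$. On the event above, $\bar S=\Sigma_W^{1/2}S\Omega$. The bound $\sum_t\bar Z_t\bar Z_t^\top\preceq2T\Omega'$ always holds. So the exponential supermartingale of a sub-Gaussian sum gives, for all $a,b,\lambda$,
$$
\mathbf E\exp\big(\lambda a^\top\bar Sb-\lambda^2K^2T\|a\|_{\Sigma_W}^2\|b\|_{\Omega'}^2\big)\le1 . \tag{D.1}
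$$

**Operator norm.** We use the variational method of Catoni and Giulini (2017). Let $r_1=\operatorname{tr}\Sigma_W/\|\Sigma_W\|$ and $r_2=\operatorname{tr}\Omega'/\|\Omega'\|$. Fix $\lambda>0$, and integrate the exponential in (D.1) over $(a,b)\sim N(0,I/r_1)\otimes N(0,I/r_2)$. By Markov's inequality, the integral is at most $2/\delta$ with probability $1-\delta/2$.

Recenter this Gaussian law at any pair of unit vectors $(a_0,b_0)$. The new law has relative entropy $(r_1+r_2)/2$. Under it, $\|a\|_{\Sigma_W}^2\|b\|_{\Omega'}^2$ has mean at most $4\|\Sigma_W\|\|\Omega'\|$. The Donsker–Varadhan inequality gives, simultaneously for all $a_0,b_0$,
$$
\lambda a_0^\top\bar Sb_0\le4\lambda^2K^2T\|\Sigma_W\|\|\Omega'\|+\frac{r_1+r_2}2+\log\frac2\delta .
$$
The optimal $\lambda$ is deterministic, and it yields $\|\bar S\|^2\le8K^2T\Lambda_\delta(\Omega')$.

**Conclusion.** The function $\Lambda_\delta$ is monotone, homogeneous and subadditive, and
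$$
K^2\Lambda_\delta(\Sigma_\tau^{-1})\le4\,\frac{n+\log(1/\delta)}{\mathsf{SNR}_\tau}. \tag{D.2}
$$
By (5.1),
$$
\|\widehat\theta_T-\theta^\star\|^2\le\frac{2\|\bar S\|^2}{T^2}+\frac{C\tau D^2}{\mathsf{SNR}_\tau T^2}\le\frac{16K^2\Lambda_\delta(\Omega)}T+\frac{C\tau(u^2+D^2)}{\mathsf{SNR}_\tau T^2}.
$$
Since $u\le D$, this is (5.2). Inequality (5.3) follows from $\Omega\preceq\Sigma_\tau^{-1}$ and (D.2). The total failure probability is at most $7\delta/20+\delta/20+\delta/2<\delta$. ∎

### D.2 Proof of Corollary 5.1

Since $0\preceq\widetilde\Omega\preceq I$, it suffices to consider subsequences along which $\widetilde\Omega$ converges. For each fixed $\delta$ we have $D=o(\sqrt T)$. By (5.1), the normalized error is therefore
$$
T^{-1/2}\sum_tW_t\widetilde Z_t^\top+o_{\mathbf P}(1),\qquad \widetilde Z_t=\Sigma_\tau^{1/2}\Omega X_t .
$$

For a unit vector $a$, we have $a^\top\widetilde Z_t=(\mathbf L_g\xi)_t$, where $g$ is the filter of Lemma 4.1 with $b=\Sigma_\tau^{1/2}a$. By (4.1),
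$$
\big|\mathbf E\|\mathbf L_g\xi\|^2-Ta^\top\widetilde\Omega a\big|\le\sum_kk\|g_k\|^2\le9n\tau .
$$
By Lemma 2.1, $\|\mathbf L_g\xi\|^2$ differs from its mean by $O_{\mathbf P}(\sqrt T)$. Hence $T^{-1}\sum_t\widetilde Z_t\widetilde Z_t^\top-\widetilde\Omega\to0$ in probability.

Finally, $\|g\|_2\le1$ and Assumption 1.1(c) bound $\mathbf E\|W_t\widetilde Z_t^\top\|_F^4$ uniformly, which gives the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device complete the proof. ∎
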